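# Label-Noise Capacity Characterizes Selective Classification without an Additive Error Term

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier may abstain so that the predictions it does make are reliable. Wu et al. (2024) argued that its error is governed by the intra-class variance of its features. We ask when this holds in a strong form: the features are learned, and the error is at most a constant times the best attainable variance, with no additive term. We answer this question for every family of losses with values in $[0,1]$, including the clipped intra-class variance. The answer is given by the *noise capacity* $\kappa_\tau$, the largest number of inputs on which the family can fit independent label noise of some rate $p$ to expected average loss $\tau p$.

With $m$ examples and $k$ classes, expected error at most $(1+\eta)/\tau$ times the best loss is attainable on every distribution, at rejection rate $O_{\eta,\tau}((\kappa_\tau+1)\log^2k/m)$. Conversely, the factor $(1-\eta)/\tau$ forces a worst-case rejection rate of at least $\eta-m/\kappa_\tau$. It forces a rate of order $\min\{1,\kappa_\tau/m\}$ if some labeled example has zero loss throughout the family. For the clipped variance of features linear in a fixed $d$-dimensional representation, the critical factor is exactly $2$, and every larger factor is attainable at rejection rate $O((d+k)\log^2k/m)$. For a binary class with star number $\mathfrak s$, we obtain $1+\eta$ times the best error at rejection rate $O_\eta((\mathfrak s+1)/m)$, with no noise assumption. Our learner is not computationally efficient.

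## 1 Introduction

Where mistakes are costly, a model is often allowed to pass some inputs to a human. The hope is that a small loss of coverage buys a level of reliability that the training set could not otherwise support. An ordinary classifier learned from $m$ examples generally has worst-case error at least of order $1/m$, even without noise. A selective classifier need not.

The key issue is which properties of a model make this possible. Wu et al. (2024) proposed looking at the feature layer rather than the classification layer. They stated a generalization bound that grows with the intra-class variance of the features, and designed the contrastive method CCL-SC to reduce that variance. Their bound leaves two matters open. First, it has no term for the family from which the features are learned, so it cannot apply to arbitrary learned features. A network that memorizes random labels can have zero training variance and chance-level accuracy. Second, the bound keeps an additive term of order at least $m^{-1/2}$ when the variance vanishes. It therefore does not show what compact features offer specifically to a model that may abstain.

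In this work, we determine when the whole cost of learning can be paid in coverage, so that on every distribution

$$\text{error}\ \le\ \text{constant}\times\text{best attainable intra-class variance}.$$

The obstruction is the ability to fit label noise. Fitting completely random labels, as in the test of Zhang et al. (2017), is only one case of it, and noise of every rate must be considered. Our main theorem shows that, for any bounded loss, independent label noise is the only obstruction. The resulting capacity gives the critical constant exactly. For families with a common zero-loss example, it also gives upper and lower bounds on the rejection rate that are both linear in capacity$/m$.

We then evaluate the capacity in three settings.

- **Linear feature layers.** On a fixed $d$-dimensional representation, the error can be $2+\eta$ times the best clipped variance, even when this is far below $1/m$. The rejection rate is $O_\eta((d+k)\log^2k/m)$.
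- **Other objectives and architectures.** The same kind of guarantee for the margin loss needs $e^{\Omega(d)}$ examples to ensure constant coverage. For an unconstrained ReLU feature, or for normalized linear features, no sample size suffices.
- **Agnostic binary classification.** Error $1+\eta$ times the best in the class is attainable at the rejection rate of the noise-free problem, up to a factor depending only on $\eta$.

These results concern what is statistically possible. They do not analyze the CCL-SC training algorithm.

## 2 Related Work

### 2.1 Selective Classification

Without noise, zero error is obtained by predicting only where all consistent hypotheses agree (Rivest & Sloan, 1988; El-Yaniv & Wiener, 2010). The worst-case rejection rate is of order $\mathfrak s/m$, where $\mathfrak s$ is the star number (Hanneke & Yang, 2015; Hanneke, 2016). Jiang (2026) determines the noise-free binary rates when errors have a fixed finite price.

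With noise, Wiener & El-Yaniv (2011) and Gelbhart & El-Yaniv (2019) predict only where all nearly optimal hypotheses agree. Their predictions match the best hypothesis pointwise, which is a stronger requirement than ours. In the worst case, the rejection bound of the latter paper is of order $\mathfrak s\,(\mathrm{opt}+v\log m/m)$, where $v$ is the VC dimension and opt is the best error. This does not tend to zero. Bounds that charge a fixed cost for rejection (Cortes et al., 2016; Bousquet & Zhivotovskiy, 2021) keep an additive term. For unclipped least squares, a multiplicative bound follows from the classical leave-one-out formula by rejecting points of high leverage (cf. Forster & Warmuth, 2002). That argument is specific to least squares.

### 2.2 Feature Compactness and Proof Techniques

Vanishing intra-class variance is part of neural collapse (Papyan et al., 2020). Galanti et al. (2022) normalize it by the distance between class means, as we do. Hui et al. (2022) observe that collapse on the training set need not extend to test data.

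Our proof builds on several known ideas. The leave-one-out reduction is due to Haussler et al. (1994), and two-sided peeling of their one-inclusion graphs appears in Jiang (2026). Revealing random coordinates to reduce dependence is known as pinning (Montanari, 2008; Raghavendra & Tan, 2012). Our encoding argument is in the spirit of hypergraph containers (Balogh et al., 2015; Saxton & Thomason, 2015). To bound the capacity in examples we take unions of independent sparse sets, as Brakensiek & Guruswami (2025) do for multiplicative-error sparsification. The new step is to derive independent label noise from an arbitrary obstruction to learning, without losing a logarithm of the sample size or of the capacity.

## 3 Selective Classification Problem

Let $\mathcal D$ be a distribution on $\mathcal X\times[k]$, with $k\ge2$. A selective model $(f,g)$ predicts $f(x)\in[k]$ if $g(x)=1$ and abstains if $g(x)=0$. Its *coverage* and *selective risk* are

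$$\phi(g)=\mathbb P(g(x)=1),\qquad R(f,g)=\mathbb P(f(x)\ne y,\ g(x)=1)/\phi(g).$$

A learner maps $m$ independent examples and a random seed to an arbitrary selective model. Taking probabilities also over the sample and the seed, write

$$\mathrm{err}=\mathbb P(f(x)\ne y,\ g(x)=1),\qquad \mathrm{rej}=\mathbb P(g(x)=0).$$

Thus $\mathrm{err}/(1-\mathrm{rej})$ is the probability that an issued prediction is wrong.

The benchmark is a nonempty family $\mathcal L$ of functions $L:\mathcal X\times[k]\to[0,1]$, with

$$\mathrm{opt}=\inf_{L\in\mathcal L}\mathbb E_{\mathcal D}\,L(x,y).$$

Our main example is the *clipped intra-class variance*. For a feature layer $c$ and centers $\mu_1,\dots,\mu_k$ at pairwise distance at least $1$, let

$$L_{c,\mu}(x,y)=\min\{1,\|c(x)-\mu_y\|^2\}.\tag{1}$$

If the centers are free and the feature family is closed under scaling, then

$$\mathrm{opt}\le\inf_c \mathrm{Var}_{\rm intra}[c]/\rho(c)^2 .$$

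Here $\mathrm{Var}_{\rm intra}[c]=\mathbb E\|c(x)-\mathbb E[c(x)\mid y]\|^2$, and $\rho(c)$ is the least distance between class means. For balanced classes, this is the variance used by Wu et al.

For inputs $x_1,\dots,x_n$, a labeling $y\in[k]^n$ and $J\subseteq[n]$, put

$$V_J(y)=\inf_{L\in\mathcal L}\sum_{i\in J}L(x_i,y_i),\qquad V=V_{[n]}.$$

These quantities are superadditive in $J$, and change by at most $1$ when one label changes. We assume that they are measurable in the inputs.

Throughout, $C$ denotes an absolute constant that may change from line to line. An *$\alpha$-random set* contains each index independently with probability $\alpha$.

## 4 Theoretical Analysis

**Definition (noise capacity).** For $\tau>0$, let $\kappa_\tau$ be the supremum of the integers $N\ge0$ with the following property. There are inputs $x_1,\dots,x_N$, not necessarily distinct, a number $p\in(0,1)$, and independent random labels $Y_1,\dots,Y_N$ such that

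$$\max_y\mathbb P(Y_i=y)\le1-p\ \text{ for all } i,\qquad \mathbb E\,V(Y)\le\tau pN.$$

Any guess made before seeing these labels has at least $pN$ expected mistakes. The definition asks whether the family, after seeing them, can reach loss $\tau pN$. The capacity is nondecreasing in $\tau$. Taking $p=1/2$ shows that $\kappa_2=\infty$, so finite capacity implies $\tau<2$.

**Theorem 4.1.** *Suppose $\kappa_\tau<\infty$. For every $\eta\in(0,1)$ and $m\ge2$, there is a learner such that, for every $\mathcal D$,*

$$\mathrm{err}\le\frac{1+\eta}{\tau}\,\mathrm{opt},\qquad \mathrm{rej}\le\frac{C\ln^2(2k)}{\eta^{10}\tau^4}\cdot\frac{\kappa_\tau+1}{m}.$$

The converse holds at the same scale $\tau$. Call $(x_0,y_0)$ an *anchor* if $L(x_0,y_0)=0$ for all $L\in\mathcal L$.

**Theorem 4.2.** *Let $1\le\kappa_\tau\le\infty$ and $\eta\in(0,1)$. Suppose that a learner has $\mathrm{err}\le\frac{1-\eta}{\tau}\mathrm{opt}$ for every $\mathcal D$. Then*

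$$\sup_{\mathcal D}\mathrm{rej}\ge\eta-m/\kappa_\tau .$$

*If $\mathcal L$ has an anchor, then also $\sup_{\mathcal D}\mathrm{rej}\ge\min\{\eta/2,\ \eta^2\kappa_\tau/(4m)\}$.*

Together, the theorems give a sharp threshold. Let $\tau^*=\sup\{\tau:\kappa_\tau<\infty\}$, with $\tau^*=0$ if the set is empty, and consider the guarantee $\mathrm{err}\le a\cdot\mathrm{opt}$.

- If $a\tau^*>1$, it is attainable with rejection rate $O(1/m)$.
- If $a\tau^*<1$, it forces a worst-case rejection rate of at least $1-a\tau^*$ at every sample size.

At the price of the sharp constant, the upper bound also holds with high probability under a coverage constraint.

**Corollary 4.3.** *Let $r,\delta\in(0,1/2]$ and $m\ge C(\kappa_\tau+1)\ln^2(2k)\ln(1/\delta)/(\tau^4r)$. There is a learner such that, for every $\mathcal D$, with probability at least $1-\delta$,*

$$\phi(g)\ge1-r\qquad\text{and}\qquad R(f,g)\le C\,\mathrm{opt}/\tau.$$

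The bound on the selective risk involves none of $m$, $k$ and $\delta$. All proofs are in Appendix B.

## 5 Learning Method

Fix inputs $x_1,\dots,x_n$, and put $M=\kappa_\tau+1$ and $K=\ln(2k)$. A *leave-one-out rule* predicts $y_i$, or abstains, given all inputs and the other $n-1$ labels. We count its errors and abstentions over all $i$. Such rules define a learner: insert the query at a uniformly random position in the training sample. By exchangeability, err and rej are the expected counts divided by $n$.

The construction answers three questions.

- How can the uncertain inputs be located when the labeling has a known prior?
- How can we handle every labeling, without a prior?
- How can we reach the sharp constant?

### 5.1 Narrowing the Set of Uncertain Inputs

For a reference labeling $u\in[k]^n$, write $\Delta(y)=\{i:y_i\ne u_i\}$. For $\gamma,\theta\in(0,1)$, let

$$N_0(\gamma,\theta)=C_0MK^2/(\gamma^3\theta),$$

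where $C_0$ is a sufficiently large absolute constant.

**Lemma 5.1.** *Let $\ell\ge1$ be an integer and $N\ge N_0(\gamma,\theta)$. Let a finitely supported random variable $\omega$ determine a loss $L\in\mathcal L$ and a labeling $Y$ with $|\Delta(Y)|\le\ell$. There is a procedure, depending on the law of $\omega$, that sees $Y$ only inside independent random sets whose rates are fixed and sum to at most $\theta$. It abstains on a set $Q$ with $|Q|\le N$, predicts all other labels, and satisfies the following.*

*(a) $\tau\,\mathbb E[\#\text{wrong predictions}]\le\mathbb E\sum_iL(x_i,Y_i)+\gamma\ell$.*

*(b) Its predictions differ from $u$ in at most $2\ell$ places, and in none if $N\ge2\ell$.*

*(c) Let $\mathcal T$ be its transcript, and $T$ the set of elements of $\Delta(Y)$ that it sees. If $N\ge2\ell$, then $T\subseteq Q$ and*

$$I(\omega;\mathcal T)\le\mathbb E|T|\ln(N/\ell)+\ell.$$

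The procedure decides inputs in order of decreasing confidence. Before each group is decided, it reveals enough labels to make a sparse random part of that group nearly independent. The definition of $\kappa_\tau$ then charges the group's errors to the loss on that same group. Since the groups are disjoint, no loss is charged twice.

### 5.2 Constructing a Coarse Rule

Two labelings are *neighbors in direction $i$* if they differ exactly at $i$. Put

$$N_*=N_0(\tau/4,1/2),\qquad N_\ell=\max\{2\ell,N_*\},\qquad b_\ell=\lceil e^7N_\ell\rceil\qquad(\ell\ge1).$$

**Lemma 5.2.** *For an integer $\ell\ge1$, there are no nonempty $\mathcal U,\mathcal W\subseteq[k]^n$ with all of the following properties:*

- *$V(w)\le\tau\ell/8$ for all $w\in\mathcal W$;*
- *every element of $\mathcal U$ has neighbors in $\mathcal W$ in at least $b_\ell+2\ell$ directions;*
- *every element of $\mathcal W$ has neighbors in $\mathcal U$ in at least $2\ell-1$ directions.*

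A random walk between such sets would have more entropy than Lemma 5.1 allows.

For each $\ell\in\{1,2,4,\dots\}$, start with $\mathcal U=[k]^n$ and $\mathcal W=\{w:V(w)\le\tau\ell/8\}$. Apply the following two operations for as long as possible.

1. If $w\in\mathcal W$ has neighbors in $\mathcal U$ in at most $2\ell-2$ directions, *mark* those directions at $w$ and delete $w$ from $\mathcal W$.
2. If $u\in\mathcal U$ has neighbors in $\mathcal W$ in fewer than $b_\ell+2\ell$ directions, delete $u$ from $\mathcal U$.

The *level* of $y$ is the least such $\ell$ with $V(y)\le\tau\ell/8$. At $y$, keep only the marks made in the run for its level.

Given all labels except the $i$th, call a completion a *candidate* if direction $i$ is unmarked at it. The rule is as follows.

- With exactly one candidate, predict its $i$th label.
- With several candidates and $V_{[n]\setminus\{i\}}(y)\le N_*$, abstain.
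- In all other cases, predict label $1$.

**Proposition 5.3.** *For every $y$, this rule makes at most $CV(y)/\tau$ errors and at most $CMK^2/\tau^4$ abstentions.*

### 5.3 Sharpening the Constant

**Proposition 5.4.** *For every reference $u$ and $\varepsilon\in(0,1/4]$, there is a randomized leave-one-out rule such that, for every $y$,*

$$\mathbb E[\#\text{errors}]\le(1+4\varepsilon)\Big(\frac{V(y)}\tau+5\varepsilon|\Delta(y)|\Big),\qquad\mathbb E[\#\text{abstentions}]\le\frac{CMK^2}{\varepsilon^{10}\tau^3}.$$

The final learner trains the coarse rule on half of the sample. On the inputs accepted by that model, it applies Proposition 5.4 to the other half and the query, using the coarse predictions as the reference.

## 6 Applications

### 6.1 Intra-class Variance of a Linear Feature Layer

Fix any representation $\psi:\mathcal X\to\mathbb R^d$, such as a frozen backbone. Let $\mathcal L$ consist of the losses (1) with $c=W\psi$ and free centers. The output dimension and all norms are unrestricted.

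**Proposition 6.1.** *We have $\kappa_\tau\le C(d+k)/(1-2\tau)^4$ for $\tau<1/2$, and $\kappa_{1/2}=\infty$.*

Hence, for $\eta\in(0,1)$, some learner satisfies, on every distribution,

$$\mathrm{err}\le(2+\eta)\,\mathrm{opt}\le(2+\eta)\inf_W\frac{\mathrm{Var}_{\rm intra}[W\psi]}{\rho(W\psi)^2},\qquad\mathrm{rej}\le\frac{C(d+k)\ln^2(2k)}{\eta^{14}m}.$$

No factor below $2$ in front of opt permits a vanishing rejection rate.

The term $d/m$ is also needed. Suppose that the range of $\psi$ contains $0,e_1,\dots,e_d$. The subfamily with $\mu_1=0$ has an anchor and fits every labeling of $e_1,\dots,e_d$ exactly. A guarantee relative to $\mathcal L$ implies one relative to this subfamily. Theorem 4.2 with $\eta=1/2$ then gives $\sup_{\mathcal D}\mathrm{rej}\ge\min\{1/4,d/(16m)\}$ for every finite factor.

### 6.2 Comparison with Margins and Nonlinear Features

**Proposition 6.2.** *Let $k=2$ and $\tau>0$.*

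*(a) Consider scores $\langle w,x\rangle+b$ on the unit sphere of $\mathbb R^d$, with $\|w\|,|b|\le1$. For any loss that vanishes at margin at least $1/4$, we have $\kappa_\tau\ge e^{d/C}$.*

*(b) For (1) with $c(x)=\max\{0,\langle w,x\rangle+b\}$ on $\mathbb R^2$ and unrestricted weights, $\kappa_\tau=\infty$.*

*(c) For (1) with $c(x)=Wx/\|Wx\|$ on $\mathbb R^3$ (and $c(x)=0$ if $Wx=0$), $\kappa_\tau=\infty$.*

Letting $\tau\to0$ in Theorem 4.2, any finite factor in case (a) forces a worst-case rejection rate of at least $1-me^{-d/C}$. Compactness of features and margin at the classification layer therefore differ exponentially for this type of guarantee. This supports the emphasis of Wu et al. on the feature layer. Parts (b) and (c) mark the limits of that principle. In particular, the normalization used in contrastive losses can destroy the guarantee.

### 6.3 Agnostic Selective Classification

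Let $\mathcal L$ be the 0/1 losses of a binary class $\mathcal H$. Its star number $\mathfrak s$ is the supremum of the $N$ for which there are $x_1,\dots,x_N$ and $h_0,\dots,h_N\in\mathcal H$ such that, among these inputs, $h_i$ differs from $h_0$ exactly at $x_i$.

**Proposition 6.3.** *For $\tau\in(0,1)$, we have $\mathfrak s\le\kappa_\tau\le C(\mathfrak s+1)/(1-\tau)^2$.*

Consequently, for $\eta\in(0,1)$, some learner satisfies, on every distribution,

$$\mathrm{err}\le(1+\eta)\inf_{h\in\mathcal H}\mathbb P(h(x)\ne y),\qquad\mathrm{rej}\le\frac{C(\mathfrak s+1)}{\eta^{12}m}.$$

Compared with the agreement-based bound in Section 2.1, the rejection rate has no term $\mathfrak s\cdot\mathrm{opt}$, no VC factor and no logarithm. For fixed $\eta$ and $2\le\mathfrak s\le m$ it is optimal: apply Theorem 4.2 to $h_0,\dots,h_{\mathfrak s-1}$, with anchor $(x_{\mathfrak s},h_0(x_{\mathfrak s}))$.

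## 7 Conclusion

A bounded loss controls selective error, with no additive term and a vanishing worst-case rejection rate, exactly when its noise capacity is finite at some scale. The critical scale gives the critical constant. For linear feature layers, the clipped intra-class variance has capacity $O(d+k)$, while the margin loss has exponential capacity. We have not determined the best dependence on $\eta$, $\tau$ and $k$, or when the guarantee can be attained in polynomial time.

## Appendix A: Table of Notations

| Sign | Description |
|---|---|
| $V_J(y)$ | Best total loss on the indices in $J$ |
| $\kappa_\tau$, $M$ | Noise capacity, and $\kappa_\tau+1$ |
| $K$ | $\ln(2k)$ |
| $u$, $\Delta(y)$ | Reference labeling, and the set where $y$ differs from it |
| $Q$ | Set of undecided indices |
| $H$, $I$, KL | Entropy, mutual information and relative entropy, in nats |
| TV | Total variation distance |

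## Appendix B: Theorem Proofs

### B.1 Proof of Lemma 5.1

**Step 1: independent labels.** Suppose that $(\tilde Y_i)_{i\in J}$ are independent, with $p_i:=1-\max_y\mathbb P(\tilde Y_i=y)\le\lambda$. Then

$$\mathbb E\,V_J(\tilde Y)\ge\tau\Big(\sum_{i\in J}p_i-M\lambda\Big).\tag{2}$$

To see this, sort the $p_i$ in decreasing order and cut them into consecutive blocks of size $M$. Since $M>\kappa_\tau$, the $t$th full block has expected best loss at least $\tau Mp_{tM}$. The number $Mp_{tM}$ is at least the sum of the $p_i$ in the next block. The first block sums to at most $M\lambda$, so superadditivity gives (2).

**Step 2: the procedure.** At any time, let $\pi_i$ be the posterior law of $Y_i$. Let $q_i=1-\pi_i(u_i)$, and let $\nu_i$ be $\pi_i$ conditioned on $Y_i\ne u_i$. We always have $\sum_iq_i\le\ell$. For $j\ge1$, set

$$\lambda_j=2^{1-j}\min\{1,\ell/N\},\qquad R_j=\lceil288Kj^4/\gamma^2\rceil,\qquad\alpha_j=\frac{\theta}{5Kj^3R_j}.$$

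Initially, predict $u_i$ wherever $q_i=0$, and let $Q$ contain the other indices. Choose $j^*\ge1$ such that $q_i>\lambda_{j^*+1}$ on $Q$. For $j=j^*,\dots,1$, stage $j$ does the following.

1. It performs $r_j<R_j$ rounds, where the deterministic number $r_j$ is chosen in Step 3. Each round draws a fresh $\alpha_j$-random set $Z\subseteq[n]$ and reveals $Y$ on $Z\cap Q$.
2. It removes $J_j=\{i\in Q:q_i\le\lambda_j\}$ from $Q$ and predicts posterior modes on $J_j$, breaking ties in favor of $u_i$.

The rates sum to at most $\sum_jR_j\alpha_j\le\theta$. At the start of stage $j$, every $i\in Q$ has $q_i>\lambda_j/2$, so $|Q|\le2\ell/\lambda_j$. At the end, every $i\in Q$ has $q_i>\min\{1,\ell/N\}$, so $|Q|\le N$.

A prediction can differ from $u_i$ only if $q_i>1/2$. This is possible only in stage $1$, at no more than $2\ell$ indices, and not at all if $N\ge2\ell$. This proves (b).

**Step 3: a stable round.** During stage $j$, consider the potential

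$$\Psi=\sum_{i\in Q}\Big(\sqrt{\lambda_jq_i}+q_iH(\nu_i)\Big),$$

where terms with $q_i=0$ vanish. It is nonnegative, and its initial value is at most $(\sqrt2+\ln k)\ell\le2K\ell$.

Condition on the history, and use primes for the posteriors after one more round. Since $\mathbb E\pi_i'=\pi_i$, the expected decrease of the $i$th term is $\delta_i=\delta_{i,1}+\delta_{i,2}$, where

$$\delta_{i,1}=\sqrt{\lambda_j}\big(\sqrt{q_i}-\mathbb E\sqrt{q_i'}\big)\ge0,\qquad\delta_{i,2}=\mathbb E\big[q_i'\,\mathrm{KL}(\nu_i'\|\nu_i)\big]\ge0.$$

By telescoping over $R_j$ rounds, we can fix $r_j\in\{0,\dots,R_j-1\}$ such that round $r_j+1$ would satisfy, unconditionally,

$$\mathbb E\sum_{i\in Q}\delta_i\le2K\ell/R_j.$$

Condition on the history after $r_j$ rounds, and let $i\in J_j$. Since $q_i\le\lambda_j$, Cauchy–Schwarz gives

$$\big(\mathbb E|q_i'-q_i|\big)^2\le\mathbb E\big(\sqrt{q_i'}-\sqrt{q_i}\big)^2\;\mathbb E\big(\sqrt{q_i'}+\sqrt{q_i}\big)^2\le2\delta_{i,1}\cdot4q_i.$$

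Pinsker's inequality and Cauchy–Schwarz give $\mathbb E[q_i'\,\mathrm{TV}(\nu_i',\nu_i)]\le\sqrt{q_i\delta_{i,2}/2}$. Moreover,

$$\mathrm{TV}(\pi_i',\pi_i)\le|q_i'-q_i|+q_i'\,\mathrm{TV}(\nu_i',\nu_i).$$

Therefore $t_i:=\mathbb E\,\mathrm{TV}(\pi_i',\pi_i)\le3\sqrt{q_i\delta_i}$. Averaging over the history and using Cauchy–Schwarz again,

$$\mathbb E\sum_{i\in J_j}t_i\le3\ell\sqrt{2K/R_j}\le\frac{\gamma\ell}{4j^2}.\tag{3}$$

**Step 4: charging the errors.** Keep the same conditioning, and let $Z$ be the set drawn in the hypothetical next round. For $i\in J_j$, let $\pi_i^Z$ be the law of $Y_i$ given also $Z$ and the labels at the smaller indices of $Z\cap J_j$.

This law is a conditional expectation of $\pi_i'$, so $\mathbb E\,\mathrm{TV}(\pi_i^Z,\pi_i)\le t_i$ by convexity. It is also independent of the event $i\in Z$.

Go through $Z\cap J_j$ in increasing order, drawing $(Y_i,\tilde Y_i)$ from a maximal coupling of $\pi_i^Z$ and $\pi_i$. Given $Z$, the $Y_i$ have their correct joint law, and the $\tilde Y_i$ are independent with laws $\pi_i$. The expected number of disagreements is at most $\alpha_j\sum_{i\in J_j}t_i$. Hence

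$$\mathbb E\,V_{Z\cap J_j}(\tilde Y)\le\mathbb E\,V_{Z\cap J_j}(Y)+\alpha_j\sum_{i\in J_j}t_i\le\alpha_j\sum_{i\in J_j}\big(\mathbb E\,L(x_i,Y_i)+t_i\big).$$

The prediction at $i$ is wrong with conditional probability $p_i=1-\max_y\pi_i(y)\le q_i\le\lambda_j$. Applying (2) to the left side gives

$$\tau\sum_{i\in J_j}p_i\le\sum_{i\in J_j}\big(\mathbb E\,L(x_i,Y_i)+t_i\big)+\frac{\tau M\lambda_j}{\alpha_j}.$$

Now average over the history and sum over $j$. The sets $J_j$ are disjoint, so the loss terms total at most $\mathbb E\sum_iL(x_i,Y_i)$. By (3), the $t_i$ contribute at most $\gamma\ell/2$. Finally, since $\tau<2$,

$$\sum_j\frac{\tau M\lambda_j}{\alpha_j}\le\frac{CMK^2\ell}{\gamma^2\theta N}\sum_jj^72^{-j}\le\frac{\gamma\ell}2$$

when $C_0$ is large enough. This proves (a).

**Step 5: information.** Let $N\ge2\ell$. A revealed element of $\Delta(Y)$ has $q_i=1$ and is never removed, so $T\subseteq Q$.

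Each fresh set $Z$ is independent of $\omega$ and of the past. Thus $I(\omega;\mathcal T)$ is the sum, over rounds, of the entropy of the newly revealed labels given the past and $Z$.

In stage $j$, put $\lambda=\lambda_j/2=2^{-j}\ell/N$. Bound this entropy by the cross-entropy against the product law that gives $u_i$ probability $1-\lambda$ and every other label probability $\lambda/(k-1)$. A new element of $T$ costs at most $\ln(N/\ell)+j\ln2+\ln k$. Any other new label costs at most $2\lambda$.

In expectation, a round reveals at most $\alpha_j\ell$ elements of $\Delta(Y)$ and at most $\alpha_j\ell/\lambda$ labels in all. Therefore

$$I(\omega;\mathcal T)\le\mathbb E|T|\ln(N/\ell)+\ell\sum_jR_j\alpha_j(j\ln2+\ln k+2).$$

The last sum is at most $\sum_j3jKR_j\alpha_j=\frac{3\theta}5\sum_jj^{-2}\le1$. This proves (c). ∎

### B.2 Proof of Lemma 5.2

Suppose that $\mathcal U,\mathcal W$ exist. Write $b=b_\ell$ and $N=N_\ell$, and fix $u\in\mathcal U$. Walk from $u$ for $2\ell-1$ steps, alternating between $\mathcal W$ and $\mathcal U$ and never reusing a direction.

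- To enter $\mathcal W$, choose uniformly among the first $b$ available unused directions.
- To enter $\mathcal U$, take the first available unused direction.

In each case, move to the first suitable neighbor in that direction. The degree assumptions make all steps possible.

Let $\omega$ be the sequence of the $\ell$ random directions. It determines the walk, and $H(\omega)=\ell\ln b$. Let $A$ be the set of these directions and $B$ the set of the other $\ell-1$. The endpoint $w\in\mathcal W$ differs from $u$ exactly on $A\cup B$. Choose $L\in\mathcal L$, as a function of $\omega$, with total loss at most $\tau\ell/4$ on $w$.

Given $\omega$, let $G$ be uniform among the subsets of $[n]$ that contain $A$ and avoid $B$. Then

$$I(\omega;G)\le n\ln2-(n-2\ell+1)\ln2\le2\ell\ln2.$$

Conditionally on $G$, apply Lemma 5.1 to the inputs in $G$, with reference $u|_G$, labeling $Y=w|_G$, $\gamma=\tau/4$ and $\theta=1/2$. Here $\Delta(Y)=A$. By (b), the wrong predictions are exactly those on $A\setminus Q$. By (a), $\mathbb E|A\setminus Q|\le\ell/2$, so

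$$\mathbb E|A\cap Q|\ge\ell/2.\tag{4}$$

Given $G$ and $\mathcal T$, describe the entries of $\omega$ in order. For each entry, first say whether it lies in $T$, in $Q\setminus T$ or outside $Q$. It then has at most $\ell$, $N$ or $b$ possible values, respectively. Thus

$$H(\omega\mid G,\mathcal T)\le\ell\ln3+\mathbb E|T|\ln\ell+\mathbb E|(A\cap Q)\setminus T|\ln N+\mathbb E|A\setminus Q|\ln b.$$

Adding $I(\omega;G)$ and the bound (c) on $I(\omega;\mathcal T\mid G)$ gives

$$\ell\ln b\le(1+\ln12)\ell+\mathbb E|A\cap Q|\ln N+\mathbb E|A\setminus Q|\ln b.$$

Hence $\mathbb E|A\cap Q|\ln(b/N)\le(1+\ln12)\ell<3.5\,\ell$. This contradicts (4), since $\ln(b/N)\ge7$. ∎

### B.3 Proof of Proposition 5.3

By Lemma 5.2, a run cannot stop with both sets nonempty. Once either set is empty, all elements of the other can be deleted. So both sets become empty.

Fix $y$. An error made with at most one candidate implies that $i$ is marked at $y$. If $y$ has level $1$, it has no marks. If it has level $\ell\ge2$, then $V(y)>\tau\ell/16$, and it has fewer than $2\ell<32V(y)/\tau$ marks.

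Call $i$ *ambiguous* if there are several candidates. In that case, $y$ has a neighbor $w$ in direction $i$ at which $i$ is unmarked. In the run for the level $\ell$ of $w$, this means that $w$ was still in $\mathcal W$ when $y$ left $\mathcal U$. Neighbors of level $\ell$ therefore account for fewer than $b_\ell+2\ell\le C(N_*+\ell)$ ambiguous directions.

Every neighbor satisfies $|V(w)-V(y)|\le1$. The levels that occur are thus at most $16(V(y)+1)/\tau$, and their distinct values sum to at most twice this. There are at most three distinct values if $V(y)\ge2$, and at most $48/\tau$ otherwise. The number of ambiguous directions is consequently at most

$$C(N_*+V(y))/\tau.$$

If the rule abstains anywhere, then $V(y)\le N_*+1$, and this count is at most $CN_*/\tau\le CMK^2/\tau^4$. If it predicts in some ambiguous direction, then $V(y)>N_*$, and the count is at most $CV(y)/\tau$. ∎

### B.4 Proof of Proposition 5.4

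Set $t=\lceil\varepsilon^{-2}\rceil$, $\gamma=\varepsilon\tau/t$ and

$$N=\max\{2t,N_0(\gamma,\varepsilon)\}\le CMK^2/(\varepsilon^{10}\tau^3).$$

**A known distance.** For an integer $\ell\ge1$, consider the following finite game. The adversary chooses $y$ with $|\Delta(y)|\le\ell$. The player sees an $\varepsilon$-random set $Z$ and $y|_Z$. The player then outputs a partial labeling that has at most $N$ abstentions and satisfies Lemma 5.1(b). The payoff is $\tau\,\mathbb E[\#\text{errors}]-V(y)$.

Against any prior, the player can run the procedure of Lemma 5.1. Indeed, each index belongs to at least one of its random sets with probability at most $\varepsilon$, so all those sets can be generated inside $Z$. On observations that are impossible under the prior, the player outputs $u$.

Taking $L$ arbitrarily close to optimal for each $y$ shows that the value of the game is at most $\gamma\ell$. By the minimax theorem, one randomized strategy $\sigma_\ell$ makes at most $(V(y)+\gamma\ell)/\tau$ expected errors for every $y$ with $|\Delta(y)|\le\ell$. Its output restrictions hold for every $y$.

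**An unknown distance.** Write $\Delta=\Delta(y)$. Reveal $y$ on an independent $\varepsilon$-random set $Z_0$, and run $\sigma_\ell$ with $\ell=t(1+|\Delta\cap Z_0|)$.

If $\Delta$ is empty, then $2\ell=2t\le N$. All predictions agree with $u$, and there are no errors.

Otherwise, $\ell\le2t|\Delta|$. Using $\mathbb E[1/(1+\mathrm{Bin}(s,\varepsilon))]\le1/(\varepsilon(s+1))$, we have

$$\mathbb P(|\Delta|>\ell)\le\mathbb E[|\Delta|/\ell]\le1/(t\varepsilon)\le\varepsilon.$$

When $|\Delta|>\ell$, there are at most $|\Delta|+2\ell\le3|\Delta|$ errors. The expected number of errors is thus at most

$$\frac{V(y)+2t\gamma|\Delta|}\tau+3\varepsilon|\Delta|=\frac{V(y)}\tau+5\varepsilon|\Delta|.$$

**Leaving one out.** To treat index $i$, run this strategy conditioned on $i\notin Z_0\cup Z$, and return its output at $i$. This never reads $y_i$. The conditioning multiplies the probabilities of error and abstention at $i$ by at most $(1-\varepsilon)^{-2}\le1+4\varepsilon$. Summing over $i$ completes the proof. ∎

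### B.5 Proofs for Section 4

**Proof of Theorem 4.1.** For $n$ independent examples, $\mathbb E\,V\le n\cdot\mathrm{opt}$. Proposition 5.3, applied to the first $\lfloor m/2\rfloor$ examples and a query, therefore gives a selective model $h$ with

$$\mathrm{err}(h)\le C\,\mathrm{opt}/\tau,\qquad\mathrm{rej}(h)\le CMK^2/(\tau^4m).$$

Insert the query at a uniformly random position among the remaining examples. This gives $n\ge m/2$ independent examples, which are also independent of $h$.

Let $G$ be the set of indices accepted by $h$. Abstain if the query is outside $G$. Otherwise, use Proposition 5.4 on $G$ with $u_i=h(x_i)$. We have $\mathbb E\,V_G\le n\cdot\mathrm{opt}$ and $\mathbb E|\Delta|=n\cdot\mathrm{err}(h)$. By exchangeability,

$$\mathrm{err}\le(1+4\varepsilon)(1+C\varepsilon)\frac{\mathrm{opt}}\tau,\qquad\mathrm{rej}\le\mathrm{rej}(h)+\frac{CMK^2}{\varepsilon^{10}\tau^3n}.$$

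Take $\varepsilon$ to be a sufficiently small absolute multiple of $\eta$. ∎

**Proof of Theorem 4.2.** Take inputs, labels $Y$ and a rate $p$ as in the definition of capacity. Use $N=\kappa_\tau$, or let $N\to\infty$ if the capacity is infinite.

For $\beta\in(0,1]$, let $\mathcal D_Y$ choose each index $i\in[N]$ with probability $\beta/N$ and output $(x_i,Y_i)$. With the remaining probability it outputs the anchor. Without an anchor, take $\beta=1$. Then $\mathbb E_Y\,\mathrm{opt}\le\beta\tau p$.

With probability at least $\beta(1-\beta m/N)$, the test index lies in $[N]$ and is absent from the training sample. On this event, the test label is conditionally independent of all that the learner has seen, given the indices. Any prediction is then wrong with probability at least $p$. Hence

$$p\big(\beta(1-\beta m/N)-\mathbb E_Y\,\mathrm{rej}\big)\le\mathbb E_Y\,\mathrm{err}\le(1-\eta)\beta p.$$

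This gives $\mathbb E_Y\,\mathrm{rej}\ge\beta(\eta-\beta m/N)$. Take $\beta=1$ for the first claim and $\beta=\min\{1,\eta N/(2m)\}$ for the second. ∎

**Proof of Corollary 4.3.** Split the sample into $q=\lceil200\ln(1/\delta)\rceil$ parts. Apply Theorem 4.1 with $\eta=1/2$ independently to each. For $C$ large enough, each run has expected rejection rate at most $r/100$.

Call a resulting model *good* if its error is at most $60\,\mathrm{opt}/\tau$ and its rejection rate is at most $0.4r$. By Markov's inequality, each model is good with probability at least $0.95$. By Hoeffding's inequality, at least $0.9q$ are good with probability at least $1-\delta$.

Abstain when at least half of the models abstain, and otherwise take a plurality vote. An abstention requires at least $0.4q$ good models to abstain, so the rejection rate is at most $r$. An error requires at least $q/4$ wrong votes, of which at least $0.15q$ come from good models. The error is therefore at most $400\,\mathrm{opt}/\tau$. Divide by $\phi(g)\ge1/2$. ∎

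### B.6 Proofs for Section 6

We use three standard facts.

**(F1)** For independent $z_1,\dots,z_N$ and a set family $\mathcal F$ of VC dimension at most $v$, where $v\ge1$,

$$\mathbb E\sup_{F\in\mathcal F}\Big|\sum_i\big(\mathbf 1[z_i\in F]-\mathbb P(z_i\in F)\big)\Big|\le C\sqrt{vN}.$$

See Vershynin (2018, Section 8.3). The symmetrization proof does not need identical distributions. In particular, for such a family on $[N]$ and a $p$-random set $\xi$, we have $\mathbb E\max_F(|F\cap\xi|-p|F|)\le C\sqrt{vN}$.

**(F2)** A family of sets defined by one polynomial inequality of degree at most $2$ in $v$ real parameters has VC dimension $O(v)$ (Goldberg & Jerrum, 1995).

**(F3)** For $p\le1/2$, every law with largest atom at most $1-p$ is a mixture of two-point laws with weights $1-p$ and $p$, since these are the vertices of the polytope of such laws. By averaging, a witness for $\kappa_\tau$ with $p\le1/2$ may be taken to have fixed labels $y_i$, replaced by fixed labels $y_i'\ne y_i$ on a $p$-random set $\xi$.

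**Proof of Proposition 6.1.** To see that $\kappa_{1/2}=\infty$, take labels uniform on $\{1,2\}$, $W=0$, and $\mu_1=-\mu_2$ of norm $1/2$. Every loss equals $1/4=p/2$.

Now take a witness of size $N\ge1$ for some $\tau<1/2$. Put $z(x,y)=(\psi(x),-e_y)\in\mathbb R^{d+k}$ and $\Theta=[W,\mu_1,\dots,\mu_k]$. The loss is $\min\{1,\|\Theta z(x,y)\|^2\}$. Let $\beta=1/1000$.

*Case $p>\beta$.* We first show that each fixed $L$ has $\mathbb E\,L(x_i,Y_i)\ge p/2$. Let $\pi$ be the law of $Y_i$, and let $a$ be the mass of the labels whose loss is below $1$. The claim is clear if $a=0$. Otherwise, summing over those labels only,

$$\sum_y\pi_y\|c(x_i)-\mu_y\|^2\ge\frac1{2a}\sum_{y\ne y'}\pi_y\pi_{y'}\|\mu_y-\mu_{y'}\|^2\ge\frac{a-(1-p)}2.$$

Adding the remaining loss $1-a$ proves the claim. It follows that

$$(1/2-\tau)pN\le\mathbb E\sup_{L}\sum_i\big(\mathbb E\,L(x_i,Y_i)-L(x_i,Y_i)\big).\tag{5}$$

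Let $\Gamma$ have $r$ rows and independent $\mathcal N(0,1/r)$ entries. For a fixed vector $v$, we have $\|\Gamma v\|^2=\|v\|^2\chi$, where $\chi$ has mean $1$ and variance $2/r$. Thus

$$\mathbb E\big|\min\{1,\|\Gamma v\|^2\}-\min\{1,\|v\|^2\}\big|\le\mathbb E|\chi-1|\le\sqrt{2/r}.$$

At an additive cost of $2N\sqrt{2/r}$, we may therefore replace the supremum in (5) by one over all matrices $\Theta$ with $r$ rows. Write the loss as $\int_0^1\mathbf 1[\|\Theta z\|^2>s]\,ds$, and apply (F1) and (F2). This gives

$$(1/2-\tau)\beta N\le2N\sqrt{2/r}+C\sqrt{r(d+k)N}.$$

Choosing $r$ to be a large multiple of $(1-2\tau)^{-2}$ yields $N\le C(d+k)/(1-2\tau)^4$.

*Case $p\le\beta$.* Use (F3), and choose $\Theta=\Theta(\xi)$ with expected total loss at most $pN/2$. Put $v_i=\Theta z(x_i,y_i)$. If $i\in\xi$ and $\|v_i\|<1/4$, then the loss at $i$ is at least $9/16$, because the centers are at distance at least $1$. Hence

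$$\mathbb E\,\#\{i\in\xi:\|v_i\|\ge1/4\}\ge pN/9,\qquad\mathbb E\sum_i\min\{1,\|v_i\|^2\}\le3pN/2.$$

Take $r=\lfloor\beta/p\rfloor$ independent copies $(\xi^s,v^s)$, so that $\beta/2\le rp\le\beta$. The union $\xi^*$ of the $\xi^s$ is $p^*$-random, with $p^*\le\beta$. For independent standard Gaussian vectors $g_s$, let

$$F^*=\Big\{i:\Big|\sum_s\langle g_s,v_i^s\rangle\Big|\ge1/4\Big\}.$$

This set has the form $\{i:\langle w,z(x_i,y_i)\rangle^2\ge1/16\}$. By (F2), it lies in a fixed family of VC dimension $O(d+k)$.

Given the copies, $\mathbb P(i\in F^*)\ge0.3$ if some $\|v_i^s\|\ge1/4$. Also $\mathbb P(i\in F^*)\le16\sum_s\min\{1,\|v_i^s\|^2\}$, by Chebyshev's inequality. Counting only the indices that lie in exactly one $\xi^s$, we obtain

$$\mathbb E\big(|F^*\cap\xi^*|-p^*|F^*|\big)\ge\Big(\frac{0.3(1-\beta)}9-24\beta\Big)rpN\ge0.009\cdot\frac\beta2N.$$

By (F1), $N\le C(d+k)$. ∎

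**Proof of Proposition 6.2.** Suppose that, on $N$ inputs, $V$ vanishes at some labeling and at each of its single flips. Flipping a $p$-random set $\xi$ then gives

$$\mathbb E\,V\le\mathbb E\big[|\xi|\,\mathbf 1[|\xi|\ge2]\big]\le p^2N^2.$$

Taking $p$ small shows that $\kappa_\tau\ge N$. In each case we exhibit such inputs, with a constant base labeling.

(a) Take at least $e^{d/C}$ unit vectors with pairwise inner products at most $1/2$. The score $-1$ fits the base labeling. The score $\langle x_i,x\rangle-3/4$ fits the $i$th flip with margin $1/4$.

(b) Take any number of points on a circle, with centers $0$ and $1$. A ReLU can vanish at all of the points, or equal $1$ at a chosen point and vanish at the rest.

(c) Take $x_j=(1,j,j^2)$ for $j\le N$, with centers $e_1,e_2\in\mathbb R^2$. The map $Wx_j=(1,0)$ fits the base labeling. For the $i$th flip, use $Wx_j=((j-i)^2,\delta)$ and let $\delta\downarrow0$. ∎

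**Proof of Proposition 6.3.** The first paragraph of the preceding proof gives $\kappa_\tau\ge\mathfrak s$.

For the upper bound, take a witness. Since $k=2$, we have $p\le1/2$, and (F3) applies. Let $\mathcal F$ be the family of all unions of the sets $F_h=\{i:h(x_i)\ne y_i\}$, for $h\in\mathcal H$.

Suppose that $\mathcal F$ shatters a nonempty set $J$. For each $i\in J$, some $h_i$ has $F_{h_i}\cap J=\{i\}$. Fix $i_0\in J$. Then $h_{i_0}$ is the center of a star on $J\setminus\{i_0\}$. So $\mathcal F$ has VC dimension at most $\mathfrak s+1$.

Let $F=F_h$ for a hypothesis $h$ that is optimal for the flipped labels, and put $a=\mathbb E|F\cap\xi|$. Since $V=|\xi|+|F|-2|F\cap\xi|$,

$$2a-\mathbb E|F|\ge(1-\tau)pN.$$

In particular, $a\ge(1-\tau)pN$ and $\mathbb E|F|\le2a$.

If $p>1/4$, then $a-p\,\mathbb E|F|\ge(1-\tau)N/8$.

Otherwise, take $r=\lfloor1/(4p)\rfloor$ independent copies of $(\xi,F)$, so that $1/8\le rp\le1/4$. Let $\xi^*$ and $F^*$ be their unions. Then $F^*\in\mathcal F$, and $\xi^*$ is $p^*$-random with $p^*\le1/4$. Counting only the indices that lie in exactly one copy of $\xi$,

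$$\mathbb E\big(|F^*\cap\xi^*|-p^*|F^*|\big)\ge\tfrac34ra-\tfrac14\cdot2ra\ge(1-\tau)N/32.$$

In both cases, (F1) gives $N\le C(\mathfrak s+1)/(1-\tau)^2$. ∎
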